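# Under the Standard Hypotheses, No Bregman Distance Satisfies von Neumann's Theorem Outside Near-Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $E$ be a real reflexive Banach space, and let $f:E\to\mathbb R$ be a coercive Legendre function which is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. We prove that if alternating Bregman projections converge strongly for every pair of closed linear subspaces and every starting point, then $E$ is near-Hilbert: it has type $p$ for all $p<2$ and cotype $q$ for all $q>2$. In any other space, no choice of such an $f$ allows the hybrid step of a Bregman proximal-point method to be omitted, even for two linear constraints with a unique common solution. As applications, we characterize the Hilbertian members of several classical families of spaces and obtain an isomorphic rigidity theorem for Hirschfeld's problem in uniformly convex spaces. An example shows that "near-Hilbert" cannot be replaced by "isomorphic to a Hilbert space" in general.

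**Key–Words:** Bregman projection, maximal monotone operator, alternating algorithm, Legendre function, type and cotype, strong convergence.

## 1 Introduction

Many equilibrium and feasibility problems ask for a common zero of finitely many maximal monotone operators. The simplest method applies their resolvents in turn. Strongly convergent methods usually add a correction to this product, and it is natural to ask when the correction is needed.

Throughout, $E$ is a real reflexive Banach space, $f:E\to\mathbb R$ is convex and differentiable, and $f^*$ is its conjugate. For maximal monotone operators $M_i:E\to2^{E^*}$, consider the following problem:

Find $x\in E$ such that
$$0\in M_i(x),\qquad i=1,\dots,N.\tag{1}$$

If $N=2$ and $M_i$ is the normal cone operator of a closed linear subspace $L_i$, then (1) becomes:

Find
$$x\in L_1\cap L_2.\tag{2}$$

In this case the resolvent $(\nabla f+\lambda M_i)^{-1}\circ\nabla f$ is the Bregman projection onto $L_i$ for every $\lambda>0$.

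In a Hilbert space, products of resolvents can fail to converge strongly, as shown by Güler [7] and Hundal [10]. Their examples are nonlinear. For (2), von Neumann's theorem [16] gives strong convergence, and Halperin [8] extended it to finitely many subspaces.

In Banach spaces, Reich [20] proved a weak convergence theorem for products of Bregman type. Reich and Sabach [21] obtained strong convergence by a hybrid projection step. Chen, Wan, Cho and Chang [4] used such a step for systems of equilibrium problems and monotone operators. These theorems leave considerable freedom in the choice of $f$. Can a good choice make the hybrid step unnecessary, at least for (2)?

For powers of the norm, this question is dual to an old problem of approximation theory. Let $P_A$ denote the metric projection onto $A$. Hirschfeld [9] asked whether the validity of
$$((I-P_B)(I-P_A))^n\xi\to(I-P_{\overline{A+B}})\xi\tag{3}$$
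for all $\xi$ and all closed subspaces $A,B$ characterizes Hilbert spaces. Stiles [22] gave a negative answer using finite-dimensional spaces, and conjectured that (3) holds in every uniformly convex and uniformly smooth space. Deutsch [5] proved this when $A+B$ is closed, and Pinkus [18] treated finitely many subspaces with closed sum; see also [6]. Bargetz and Medjic [1] describe the duality with Bregman projections and record the case of a nonclosed sum as open.

We show that there is an obstruction which depends only on the isomorphism class of the space. If $E$ is not near-Hilbert, then von Neumann's theorem fails for **every** $f$ satisfying the hypotheses of [4]. No homogeneity, symmetry or power-type estimate is assumed for $f$, and $E$ need not contain any infinite-dimensional $\ell_p$. The Cesàro means fail to converge strongly as well; for that phenomenon with convex sets in Hilbert space, see [2].

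The proof borrows the idea of an orbit making infinitely many slow turns from Hundal [10]. Separated time scales were used for products of orthogonal projections in [13], where the order of the projections can be chosen. Here the order is fixed, so the timing must be produced by the space itself. We do this with finite-dimensional switching devices, which we place in $E^*$ using the stabilization theorem of [17] and iterated limits in the spirit of [14].

## 2 Preliminaries

The following are the hypotheses on $f$ in [4, Theorem 24].

**Assumption 1** *The function $f:E\to\mathbb R$ is Legendre, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and $f$ is bounded, uniformly Fréchet differentiable and totally convex on bounded sets.*

Then $f^*$ is Gâteaux differentiable and bounded on bounded sets, $\nabla f^*=(\nabla f)^{-1}$, and both gradients are bounded on bounded sets.

**Definition 2** *The Bregman distance is $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. For a closed subspace $L$, the minimizer of $D_f(\cdot,x)$ on $L$ is denoted by $\mathrm{proj}^f_Lx$.*

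We use two standard facts [3]. First, if $(x_n)$ is bounded and $D_f(y_n,x_n)\to0$, then $\|y_n-x_n\|\to0$. Second, $z=\mathrm{proj}^f_Lx$ if and only if $z\in L$ and $\nabla f(x)-\nabla f(z)\in L^\perp$. In that case
$$D_f(u,x)=D_f(u,z)+D_f(z,x)\qquad\forall u\in L.\tag{4}$$

**Definition 3** *A Banach space is near-Hilbert if it has Rademacher type $p$ for every $p\in[1,2)$ and cotype $q$ for every $q>2$.*

**Lemma 4** ([15, 19]) *A Banach space $X$ is near-Hilbert if and only if $X^*$ is. If $X$ is not near-Hilbert, then $\ell_r$ is finitely representable in $X$ for some $r\in(1,\infty)\setminus\{2\}$.*

The first assertion follows from type–cotype duality in spaces of nontrivial type. The second is the Maurey–Pisier theorem. If that theorem gives the exponent $1$ or $\infty$, we may take $r=3/2$, since $\ell_{3/2}$ embeds isometrically in $L^1$.

**Lemma 5** ([17]) *Given $r\in(1,\infty)$, $n\in\mathbb N$ and $K,\varepsilon>0$, there is $n'$ such that every $K$-Lipschitz function on $\ell_r^{n'}$ has oscillation at most $\varepsilon$ on the unit sphere of some $n$-dimensional block subspace.*

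Such a block subspace is isometric to $\ell_r^n$. Our construction takes place on the dual side, in the following setting.

**Assumption 6** *The space $X$ is reflexive. The function $\Phi:X\to[0,\infty)$ is convex, Gâteaux differentiable and Lipschitz on bounded sets. Its sublevel sets are bounded, $\Phi(0)=0$, and for all $\rho,t>0$,*
$$\omega_\rho(t):=\inf\left\{\tfrac12\Phi(\xi+\eta)+\tfrac12\Phi(\xi-\eta)-\Phi(\xi):\|\xi\|\le\rho,\ \|\eta\|\ge t\right\}>0.$$

**Lemma 7** *Let $f$ satisfy Assumption 1, with $f(0)=0$ and $\nabla f(0)=0$. Then $\Phi=f^*$ satisfies Assumption 6 and $\Phi(\nabla f(x))=D_f(0,x)$. Moreover, $\nabla f(\mathrm{proj}^f_Lx)$ is the minimizer of $\Phi$ on $\nabla f(x)+L^\perp$.*

**Proof:** Only the positivity of $\omega_\rho$ is not immediate from the facts above. Let $x=\nabla f^*(\xi)$ and let $e$ be a unit vector norming $\eta$. Fenchel's inequality at $x\pm se$ gives
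$$\Phi(\xi+\eta)+\Phi(\xi-\eta)-2\Phi(\xi)\ge2s\|\eta\|-[f(x+se)+f(x-se)-2f(x)].$$
The bracket is $o(s)$, uniformly in $e$ and in $\|\xi\|\le\rho$. □

**Proposition 8** *Suppose that $\ell_r$ is finitely representable in $X$, where $1<r<\infty$. Let $\mathcal C$ be the set of convex $K$-Lipschitz functions on $X$. There are maps $S_t:\mathcal C\to\mathcal C$, $t\ge0$, with the following properties.*

*(1) $S_0g=g$, and $0\le S_{t'}g-S_tg\le K(t'-t)$ for $t\le t'$. If $g\le g'+c$ with $c\in\mathbb R$, then $S_tg\le S_tg'+c$.*

*(2) Let $X_0\subset X$ be a closed subspace of finite codimension, let $Z\subset X$ be compact, and let $\mathcal F\subset\mathcal C$ be compact for uniform convergence. For all $n\in\mathbb N$ and $\varrho,\varepsilon>0$, there is a linear map $Q:\ell_r^n\to X_0$ with $\frac12\|u\|\le\|Qu\|\le\|u\|$ and*
$$|g(\eta+Qu)-S_{\|u\|}g(\eta)|\le\varepsilon\qquad(g\in\mathcal F,\ \eta\in Z,\ \|u\|\le\varrho).$$

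**Proof:** Consider all linear maps $Q:\ell_r^{n(Q)}\to X$ with $\frac12\|u\|\le\|Qu\|\le\|u\|$. Given $n,X_0,\varepsilon$ and a Lipschitz function $g$, take the set of those $Q$ for which $n(Q)\ge n$, the range lies in $X_0$, and $g\circ Q$ has oscillation at most $\varepsilon$ on the unit sphere.

These sets have the finite intersection property. Indeed, start in a large dimension, pass to a block subspace mapped into the prescribed subspaces, and apply Lemma 5 once for each function.

Let $\mathcal U$ be an ultrafilter containing all these sets, and put
$$S_tg(\eta)=\lim_{\mathcal U}g(\eta+tQe_1).$$
This expression is convex and even in $t\in\mathbb R$, hence nondecreasing for $t\ge0$. The rest of (1) is clear. Applying the definition of $\mathcal U$ to $g(\eta+t\,\cdot)$ gives
$$\lim_{\mathcal U}\sup_{\|u\|=t}|g(\eta+Qu)-S_tg(\eta)|=0.$$
Part (2) follows by taking finite nets in $\mathcal F$, $Z$ and $[0,\varrho]$, and restricting $Q$ to the first $n$ coordinates. □

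## 3 Main results

We study the product of resolvents for (2), without a hybrid step.

**Algorithm 9** *Choose $x_0\in E$. For $n\ge1$, compute*
$$x_{n-1/2}=\mathrm{proj}^f_{L_1}x_{n-1},\qquad x_n=\mathrm{proj}^f_{L_2}x_{n-1/2}.$$

We say that $f$ has the *von Neumann property* if $(x_n)$ converges strongly for all closed subspaces $L_1,L_2$ and all $x_0$.

**Theorem 10** *Suppose that $E$ is reflexive and not near-Hilbert, and let $f$ be any function satisfying Assumption 1. Let $\bar x\ne0$ and $\varepsilon>0$. There are closed subspaces with $L_1\cap L_2=\{0\}$ and a point with $\|x_0-\bar x\|<\varepsilon$ such that, in Algorithm 9:*

*(1) $(x_n)$ converges weakly to $0$;*

*(2) $D_f(0,x_n)\ge D_f(0,\bar x)-\varepsilon$ for all $n$, and no subsequence converges strongly;*

*(3) the Cesàro means of $(x_n)$ do not converge strongly.*

*In particular, $f$ does not have the von Neumann property.*

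We deduce this from its dual form.

**Theorem 11** *Let $X$ be separable and not near-Hilbert, and let Assumption 6 hold. Given $\bar\xi\ne0$ and $\varepsilon>0$, there are closed subspaces $\mathcal A,\mathcal B$ with dense sum and a point with $\|\xi_0-\bar\xi\|<\varepsilon$ such that the sequence*
$$\xi_{n-1/2}=\operatorname*{argmin}_{\xi_{n-1}+\mathcal A}\Phi,\qquad\xi_n=\operatorname*{argmin}_{\xi_{n-1/2}+\mathcal B}\Phi\tag{5}$$
*satisfies $\Phi(\xi_n)\ge\Phi(\bar\xi)-\varepsilon$ for all $n$. Moreover, the Cesàro means of $(\nabla\Phi(\xi_n))$ do not tend to $0$ in norm.*

The proof uses two lemmas. Lemma 12 constructs a *gate*, which permits motion in one direction during a prescribed time interval and nearly prevents it before and for a long time afterwards. Lemma 13 places infinitely many gates in $X$. They make (5) imitate minimization along slowly turning hyperplanes, which decreases $\Phi$ very little.

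Fix $r$ from Lemma 4 and an integer $d$ with $d|r-2|\ge2$. On a space isometric to $\ell_r^n$, let $J$ be the gradient of $\frac1r\|\cdot\|^r$. Put
$$T_k=e^{k^2},\qquad R_k=\exp(k^{7/4}),\qquad\epsilon_k=\exp(-k^{9/4}).$$

**Lemma 12** (Gate of order $k$) *For all large $k$, there are a space $G$ isometric to $\ell_r^{2d+2}$, subspaces $A,B\subset G$, a point $u_0\in G$ and a functional $h\in B^*$, with $\|h\|\le T_k^{-1/3}$ and $h|_{A\cap B}\ne0$, having the following property.*

*Let $u_0,u_{1/2},u_1,\dots$ be a finite sequence whose consecutive differences have norm at most $e^{-k}$. Suppose that, for some numbers $|\gamma_n|\le k$,*
$$\begin{aligned}u_{n-1/2}-u_{n-1}&\in A,&\|(Ju_{n-1/2})|_A\|&\le\epsilon_k,\\ b_n:=u_n-u_{n-1/2}&\in B,&\|(Ju_n)|_B+\gamma_nh\|&\le\epsilon_k.\end{aligned}\tag{6}$$
*Then:*

*(1) every term has norm at most $e^{-2k}$;*

*(2) $|h(b_n)|\le e^{2k/3}T_k^{-1}(1+n/T_k)^{-2}$ for $n\le R_kT_k$;*

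*(3) if $n\le T_k$ and $|\gamma_n|\ge e^{-k/8}$, there is $a\in A$ with $\|a\|\le1$ and $\langle a,J(u_n-a)\rangle\ge e^{k/5}/T_k$.*

**Proof:** We drop the index $k$. Constants depend only on $r$ and $d$. Call a quantity *negligible* if it is $O(T^C\epsilon^{1/C})$ for some constant $C$. For large $k$, such a quantity is smaller than any fixed negative power of $T$. Note also that $R=T^{o(1)}$.

Define
$$\sigma(n)=\begin{cases}R^{-d}+e^{-n/T},&r<2,\\1+R^d(1-e^{-n/(RT)})^d,&r>2.\end{cases}$$
Thus $\sigma(n)=\sum_{i=0}^d\sigma_ie^{-i\nu n}$, where $\nu=1/T$ or $1/(RT)$ respectively. We have $|\sigma_i|\le CR^d$ and $\sigma(n)\ge R^{-d}$. The choice of $d$ gives
$$\sigma(n)^{2-r}\le C(1+n/T)^{-2}\quad(n\le RT),\qquad\sigma(n)^{2-r}\ge1/C\quad(n\le T).\tag{7}$$

Give $G$ coordinates $(s,y,c_1,\dots,c_d,w_1,\dots,w_d)$ and the norm
$$\|u\|^r=r\psi(s,y)+\sum_{i=1}^d(|c_i|^r+|w_i|^r),\qquad\psi(s,y)=\frac{|s+y|^r+|s-y|^r}{2r}.$$
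Set
$$\kappa=R^{-d-(2d+2)\max(1,r-1)},\qquad\Gamma_i=(e^{i\nu}-1)^{-(r-1)/r},\qquad\Lambda^2=e^{-k/2}T(\kappa/R)^{2-r}.$$
Then $1\le\Gamma_i\le T^2$ and $\Lambda=T^{1/2+o(1)}$.

Let $A$ be spanned by $e_y$ and the $e_{w_i}$. Let $B$ be spanned by $e_y$ and the vectors
$$b^i=e_{c_i}+\kappa\sigma_ie_s+\Gamma_ie_{w_i},\qquad1\le i\le d.$$
Let $h(b)$ be the $y$-coordinate of $b$ divided by $\Lambda$. The point $u_0$ has $s=\kappa\sigma(0)/R$, $c_i=1/R$ and $y=w_i=0$.

The derivative $\psi_y$ is odd and increasing in $y$, and $\psi_y(s,y)\asymp s^{r-2}y$ for $0\le y\le s/2$. Hence, for fixed $C$ and large $k$,
$$s\ge R^{-C},\ \ |\psi_y|\le T^{-1/4}\quad\Longrightarrow\quad|y|\le s/2,\ \ |y|\asymp s^{2-r}|\psi_y|.\tag{8}$$

We prove by induction that all coordinates are $O(1/R)$ and that
$$c_{i,n}=R^{-1}e^{-i\nu n}+O(R^{-2d-2}),\qquad s_n\asymp\kappa\sigma(n)/R,\tag{9}$$
with constants independent of $n$. This holds for $n=0$.

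The step in $A$ leaves $s$ and the $c_i$ unchanged. By (6) and (8), the coordinates $y,w_i$ of $u_{n-1/2}$ are negligible. The bound on the differences then puts $u_n$ in the unit ball, where $|\psi_s|\le1$.

Write $t^{\langle a\rangle}=|t|^a\operatorname{sgn}t$. Testing (6) on $b^i$ gives
$$c_{i,n}^{\langle r-1\rangle}+\Gamma_iw_{i,n}^{\langle r-1\rangle}=O(\kappa R^d).$$
The map $t\mapsto t^{\langle1/(r-1)\rangle}$ is Hölder on bounded sets with exponent $\min(1,1/(r-1))$. Therefore
$$\Gamma_i^{1/(r-1)}w_{i,n}=-c_{i,n}+O(R^{-2d-2}).\tag{10}$$
Up to a negligible error, $w_{i,n}=\Gamma_i(c_{i,n}-c_{i,n-1})$. Substituting this in (10), we obtain
$$c_{i,n}=e^{-i\nu}c_{i,n-1}+(1-e^{-i\nu})O(R^{-2d-2}).$$
This proves the first part of (9), with no accumulation of errors.

The quantity $s-\kappa\sum_{i\ge1}\sigma_ic_i$ is conserved. Thus $s_n=\kappa R^{-1}(\sigma(n)+O(R^{-d-1}))$, which is the second part of (9). Finally, testing (6) on $e_y$ gives
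$$\psi_y(s_n,y_n)=-\gamma_n/\Lambda+O(\epsilon).$$
So (8) applies. Together with (10), it completes the induction and proves (1).

By (9), $s_n^{2-r}\Lambda^{-2}\asymp e^{k/2}T^{-1}\sigma(n)^{2-r}$. Up to a negligible error,
$$|h(b_n)|=|y_n|/\Lambda\le Ck\,s_n^{2-r}\Lambda^{-2},$$
and (2) follows from (7). For (3), take $a=\frac12y_ne_y$. Then
$$\langle a,J(u_n-a)\rangle\asymp s_n^{r-2}y_n^2\asymp s_n^{2-r}\Lambda^{-2}\gamma_n^2\ge e^{k/4}/(CT).\qquad\square$$

For each large $k$, take $k^2$ copies of the gate of order $k$, indexed by $\alpha=(k,i)$. Call $m(k)=\lfloor k^{1/3}\rfloor$ their *level*. Let $H_m$ be the $\ell_r$-sum of the spaces $G_\alpha$ of level $m$.

Choose $\rho>1$ so that $\Phi(\xi)\le\Phi(\bar\xi)+1$ implies $\|\xi\|\le\rho-1$. Let $K\ge1$ be a Lipschitz constant of $\Phi$ on the ball of radius $101\rho$.

**Lemma 13** *In the setting of Theorem 11, let $0<\delta\le1/2$. For every sufficiently large $m_1$, there are a vector $\beta\in X$ with $\|\beta\|\le\delta$ and, for $m\ge m_1$,*

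- *unit functionals $p_m\in X^*$,*
- *increasing finite-dimensional subspaces $F_m\subset X$ with dense union,*
- *linear contractions $U_m:H_m\to X$,*
- *numbers $\delta_m>0$ with $\sum\delta_m\le3K\delta$,*

*such that the following statements hold, where $V_m=F_m+\sum_{l^3\le m}U_lH_l$.*

*(1) We have $\bar\xi\in F_{m_1}$ and $\dim V_m\le m^6$, and $p_{m_1}$ is a positive multiple of $\nabla\Phi(\bar\xi)$. Each $p_m$ vanishes on $\beta$, on every $U_lH_l$, and on $F_l$ for $l\le m-2$. Every convex combination of $p_m$ and $p_{m+1}$ has norm at least $1/3$ on $F_m$.*

*(2) Suppose that $\|\xi\|\le\rho$ and*
$$\xi=\beta+\eta+\sum_{l<m^3}U_lu_l+\zeta,\qquad\eta\in F_{m^3},\quad u_l\in H_l,\quad\|\zeta\|\le e^{-m^8}.$$
*Then, for some $\theta\in[1/m,m]$,*
$$\|U_m^*\nabla\Phi(\xi)-\theta Ju_m\|\le e^{-m^7}.$$

*(3) If $\eta\in V_{m+1}$ and $\|\beta+\eta\|\le\rho$, there is $\eta'\in F_m$ with*
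$$\|\beta+\eta'\|\le9\rho,\qquad|\langle\eta'-\eta,p_{m+1}\rangle|\le m^{-2},\qquad\Phi(\beta+\eta')\le\Phi(\beta+\eta)+\delta_m.$$

**Proof:** Let $g$ be the infimal convolution of $\Phi$ with $K\|\cdot\|$. It is convex and $K$-Lipschitz, and equals $\Phi$ on the ball of radius $100\rho$. For $j\ge1$, put
$$t_j=\delta2^{-j},\qquad\Psi_j=\lim_{i\to\infty}S_{t_j}S_{t_{j+1}}\cdots S_{t_i}g.$$
By Proposition 8(1), the limit is uniform, $\Psi_j=S_{t_j}\Psi_{j+1}$, and $|\Psi_j-g|\le2Kt_j$.

Choose integers $m_j$ with $m_{j+1}\ge m_j^3$, so large that for all $m\ge m_j$,
$$t_j\ge\frac1m,\qquad Kt_j^{1-r}\le m,\qquad\frac{\omega_{100\rho}(t_j/2)-(K+1)e^{-m^8}}{(24\rho)^r}\ge\frac1m.\tag{11}$$
Let $Y_j$ be the $\ell_r$-sum of a line $\mathbb Re_0$ and the spaces $H_m$ with $m_j\le m<m_{j+1}$. We construct maps $Q_j:Y_j\to X$, and set
$$\beta_j=t_jQ_je_0,\qquad\beta=\sum_j\beta_j,\qquad U_m=Q_j|_{H_m}.$$
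The symbols $\beta_{<j}$ and $\beta_{\ge j}$ denote the corresponding partial sums.

*Construction.* Fix a dense sequence $(\eta^m)_{m\ge m_1}$ in $X$. Write $p_m^*\in X$ for a unit vector norming $p_m$. Begin with $p_{m_1}$ as prescribed and $F_{m_1-1}=\operatorname{span}\{\bar\xi,p_{m_1}^*\}$.

At stage $j$, treat in increasing order all $m$ with $m_1\le m\le m_{j+2}$ that have not yet been treated. Choose a unit functional $p_{m+1}$ vanishing on $F_{m-1}$ and on $Q_iY_i$ for $i<j$. In each nonempty set
$$\{\eta:\|\eta\|\le8\rho,\ \ i\le m^2\langle\eta,p_{m+1}\rangle\le i+1\},\qquad i\in\mathbb Z,\tag{12}$$
choose a point $\eta_{m,i}$ minimizing $\Psi_j$ to within $m^{-2}$. Obtain $F_m$ by adjoining these points, $p_{m+1}^*$, $\eta^m$ and $\beta_{<j}$ to $F_{m-1}$.

To finish stage $j$, put $Z_j=F_{m_{j+2}}+\sum_{i<j}Q_iY_i$. Let $X_0$ be the common kernel of the functionals $p_m$ chosen so far and of a finite $\frac12$-norming set for $Z_j$. Proposition 8 gives $Q_j:Y_j\to X_0$ such that
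$$\left|S_s\Psi_{j+2}(\eta+Q_ju)-S_{\|u\|}S_s\Psi_{j+2}(\eta)\right|\le2^{-j}e^{-m_{j+2}^8}\tag{13}$$
whenever $\eta\in Z_j$ and $\|\eta\|,\|u\|,s\in[0,100\rho]$. The norming set ensures that
$$\|\eta\|\le2\|\eta+Q_ju\|\qquad(\eta\in Z_j,\ u\in Y_j).\tag{14}$$

Apply (13) successively at stages $j,j+1,\dots$, using $\Psi_i=S_{t_i}\Psi_{i+1}$ and $\Psi_i\to g$. For $\eta\in Z_j$ and $\|\eta\|,\|u\|,\|u'\|\le25\rho$, this yields
$$\left|\Phi(\eta+Q_ju+Q_{j+1}u'+\beta_{\ge j+2})-S_{\|u\|}S_{\|u'\|}\Psi_{j+2}(\eta)\right|\le e^{-m_{j+2}^8}.\tag{15}$$

*Proof of (1).* Both $\dim F_m$ and $\sum_{l^3\le m}\dim H_l$ are $O(m^3)$. Testing $(1-t)p_m+tp_{m+1}$ on $p_m^*$ and $p_{m+1}^*$ gives the lower bound $\max(1-t,2t-1)\ge1/3$. The other assertions hold by construction.

*Proof of (2).* Let $m_j\le m<m_{j+1}$. Since $m^3<m_{j+2}$, we can regroup the terms as
$$\xi=\tilde\eta+Q_ju+Q_{j+1}u'+\beta_{\ge j+2}+\zeta,\qquad\tilde\eta\in Z_j.\tag{16}$$
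The $H_m$-component of $u$ is $u_m$, and the $e_0$-coordinates of $u,u'$ are $t_j,t_{j+1}$. Applying (14) twice gives
$$\|\tilde\eta\|\le8\rho,\qquad t_j\le\|u\|\le24\rho,\qquad t_{j+1}\le\|u'\|\le12\rho.$$

Put $\varphi(v)=\Phi(\xi+Q_j(v-u))$. By (15), on $\|v\|\le25\rho$ this function is within $(K+1)e^{-m^8}$ of a $K$-Lipschitz function of $\|v\|$. Comparing $\varphi(u)$ with $\varphi(-u)$, we get
$$K\|u\|\ge\langle u,\nabla\varphi(u)\rangle\ge\varphi(u)-\varphi(0)\ge\omega_{100\rho}(t_j/2)-(K+1)e^{-m^8}.$$
By (11), $\theta=\langle u,\nabla\varphi(u)\rangle/\|u\|^r$ lies in $[1/m,m]$.

Let $a=\min(r,2)$, and let $w\in\ker Ju$ be a unit vector. For $0<s\le1$, smoothness of $\ell_r$ gives $0\le\|u+sw\|^r-\|u\|^r\le Cs^a$, with $C$ independent of the dimension. Since $\|u\|\ge1/m$,
$$s\langle w,\nabla\varphi(u)\rangle\le\varphi(u+sw)-\varphi(u)\le Ce^{-m^8}+Cm^{r-1}s^a.$$
Take $s=e^{-m^8/a}$. For large $m_1$, the norm of $\nabla\varphi(u)$ on $\ker Ju$ is at most $\frac12e^{-m^7}$. The projection onto $\ker Ju$ along $u$ has norm at most $2$, so $\|\nabla\varphi(u)-\theta Ju\|\le e^{-m^7}$. Restriction to $H_m$ proves (2), because $J$ acts coordinatewise.

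*Proof of (3).* Suppose that $m$ was treated at stage $j$. If $m<m_{j+2}$, then $\beta+\eta$ has the form (16) with $\zeta=0$ and the same bounds. By (15) and the monotonicity of $S_t$,
$$\Psi_j(\tilde\eta)\le\Phi(\beta+\eta)+m^{-2}.$$
If $m=m_{j+2}$, put $\tilde\eta=\beta+\eta$ instead. Then $\Psi_j(\tilde\eta)\le\Phi(\beta+\eta)+2Kt_j$.

In both cases $\langle\tilde\eta-\eta,p_{m+1}\rangle=0$. Choose a set (12) containing $\tilde\eta$, and put $\eta'=\eta_{m,i}-\beta_{<j}$. By (15),
$$\Phi(\beta+\eta')\le\Psi_j(\eta_{m,i})+m^{-2}\le\Psi_j(\tilde\eta)+2m^{-2}.$$
Thus we may take $\delta_m=3m^{-2}$, increased by $2Kt_j$ when $m=m_{j+2}$. Their sum is at most $3K\delta$ for large $m_1$. □

**Proof of Theorem 11:** Put $\phi_0=\Phi(\bar\xi)>0$. We may assume $\varepsilon<\phi_0/2$. Choose $\delta>0$ with $4K\delta<\min(1,\varepsilon)$, and apply Lemma 13 with $m_1$ large. Constants $C$ below do not depend on $m_1$.

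Let $k_1=m_1^3$. Put $\tau_{k_1}=0$ and $\tau_k=\lfloor e^{k^2-k}\rfloor$ for $k>k_1$. For $k\ge k_1$ and $m=m(k)$, define
$$N_m=(m+1)^3-m^3,\qquad q_k=p_m+\frac{k-m^3}{N_m}(p_{m+1}-p_m),\qquad W_k=V_m\cap\ker q_k.$$
Thus $q_{k+1}-q_k=(p_{m+1}-p_m)/N_m$, and $V_l\subset W_k$ for $l\le m-2$.

Since $\dim W_k\le k^2$, we can let $v_{(k,1)},\dots,v_{(k,k^2)}$ be an Auerbach basis of $W_k$, followed by zeros if necessary. Write $U_\alpha$ for the restriction of $U_m$ to $G_\alpha$, and set
$$\begin{aligned}\mathcal A&=\overline{\operatorname{span}}\{U_\alpha a:\ a\in A_\alpha,\ \text{all }\alpha\},\\ \mathcal B&=\overline{\operatorname{span}}\{U_\alpha b+h_\alpha(b)v_\alpha:\ b\in B_\alpha,\ \text{all }\alpha\},\\ \xi_0&=\bar\xi+\beta+\sum_\alpha U_\alpha u_{\alpha,0}.\end{aligned}$$
Because $h_\alpha|_{A_\alpha\cap B_\alpha}\ne0$, the sum $\mathcal A+\mathcal B$ contains every $v_\alpha$. It therefore contains every $F_l$ and is dense.

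We have $\|\xi_0-\bar\xi\|\le2\delta$. Since $\Phi$ is nonincreasing along (5), all iterates have norm at most $\rho-1$. Put $x_n=\nabla\Phi(\xi_n)$.

Call a gate of level $m$ *controlled* at all times up to $\tau_{m^9}$. At any time, all but finitely many gates are controlled. If a gate of order $k$ and level $m$ satisfies the hypotheses of Lemma 12, then part (2) of that lemma gives
$$\sum_{n\le\tau_k}|h(b_n)|\le e^{-k/3},\qquad\sum_{\tau_{k+1}<n\le\tau_{(m+2)^3}}|h(b_n)|\le e^{-k/3}.\tag{17}$$
Here we used $\tau_{(m+2)^3}\le R_kT_k$, and the sums run over the steps performed.

**Claim I.** *There are sequences $u_{\alpha,0},u_{\alpha,1/2},\dots$, with increments alternately in $A_\alpha$ and $B_\alpha$, such that at every time $t\in\{0,\frac12,1,\dots\}$,*
$$\xi_t=\bar\xi+\beta+\sum_\alpha U_\alpha u_{\alpha,t}+\sum_\alpha\sum_{n\le t}h_\alpha(b_{\alpha,n})v_\alpha.\tag{18}$$
*While a gate of level $m$ is controlled, its sequence satisfies the hypotheses of Lemma 12 with $\gamma_{\alpha,n}=\langle v_\alpha,x_n\rangle/\theta_{\alpha,n}$ and $\theta_{\alpha,n}\in[1/m,m]$.*

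We argue by induction and describe the step in $\mathcal B$. The step in $\mathcal A$ is the same, without the terms involving $h_\alpha$. Minimize $\Phi$ over the points
$$\xi_{n-1/2}+\sum_\alpha\bigl(U_\alpha b_\alpha+h_\alpha(b_\alpha)v_\alpha\bigr),\qquad b_\alpha\in B_\alpha,$$
subject to $\|b_\alpha\|\le e^{-k}$ for each controlled gate of order $k$. This set is the sum of a compact convex set and a finite-dimensional subspace. Hence a minimizer $\xi$ exists, and $\|\xi\|\le\rho-1$. Fix a representation $(b_\alpha)$ of it.

Consider a controlled gate $\alpha$ of order $k$ and level $m$. Every gate of order $k'\ge m^9$ is controlled, and $n\le\tau_{k'}$. By Lemma 12(1), (17) and the constraints, the total contribution of these gates to $\xi$ has norm at most
$$\sum_{k'\ge m^9}4k'^2e^{-k'/3}\le e^{-m^8}.$$
All other gates have level less than $m^3$. Their vectors $v_{\alpha'}$ lie in $F_{m^3}+\sum_{l<m}U_lH_l$, so they do not alter the $H_m$-component.

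Thus Lemma 13(2) applies. With $u=u_{\alpha,n-1/2}+b_\alpha$, it gives
$$\|\theta^{-1}U_\alpha^*\nabla\Phi(\xi)-Ju\|\le me^{-m^7}\le\epsilon_k.\tag{19}$$
Also, $\gamma=\langle v_\alpha,\nabla\Phi(\xi)\rangle/\theta$ satisfies $|\gamma|\le Km\le k$.

Shrinking $b_\alpha$ is feasible, so optimality and (19) give
$$\langle b_\alpha,Ju\rangle\le(\epsilon_k+kT_k^{-1/3})\|b_\alpha\|.$$
If $\|b_\alpha\|=e^{-k}$, then $\|u-b_\alpha\|\le e^{-2k}$ would imply
$$\langle b_\alpha,Ju\rangle\ge\|u\|^{r-1}(\|u\|-\|u-b_\alpha\|)\ge\tfrac12e^{-rk}.$$
These inequalities are incompatible for large $k$. Hence no constraint is active, and $\nabla\Phi(\xi)$ vanishes on every generator of $\mathcal B$. Therefore $\xi=\xi_n$, and (19) gives (6).

**Claim II.** *If $\tau_k\le n\le\tau_{k+1}$ and $m=m(k)$, then*
$$\operatorname{dist}(\xi_n-\beta,V_m)\le e^{-m},\qquad|\langle\xi_n-\xi_{\tau_k},q_k\rangle|\le e^{-m}.\tag{20}$$

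Consider in (18) a gate of order $k'$ and level $l$. The term $U_\alpha u_{\alpha,n}$ lies in $V_m$ if $l^3\le m$. Otherwise the gate is controlled and $k'>m$. The vector $v_\alpha$ lies in $V_m$ if $l\le m$. Otherwise $k'>k$ and $n\le\tau_{k'}$. The distance in (20) is thus at most
$$\sum_{k'>m}k'^2e^{-2k'}+\sum_{k'>k}k'^2e^{-k'/3}\le e^{-m}.$$

The functional $q_k$ vanishes on every $U_\alpha G_\alpha$. It vanishes on $v_\alpha$ if $k'=k$ or $l\le m-2$. For every remaining gate, the interval $(\tau_k,\tau_{k+1}]$ lies in one of the two ranges in (17). Their total contribution is at most $\sum_{k'\ge(m-1)^3}k'^2e^{-k'/3}\le e^{-m}$.

**Claim III.** *Put $\hat\xi_k=\xi_{\tau_{k+1}}$ and $m=m(k)$. There is $|\lambda_k|\le C$ such that*
$$\Phi(\xi)\ge\Phi(\hat\xi_k)+\lambda_k\langle\xi-\hat\xi_k,q_k\rangle-Ce^{-m}\tag{21}$$
*whenever $\|\xi\|\le9\rho$ and $\operatorname{dist}(\xi-\beta,V_m)\le e^{-m}$.*

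Suppose that $\tau_k<n\le T_k$ and that $|\gamma_{\alpha,n}|\ge e^{-k/8}$ for some gate of order $k$. Take $a$ from Lemma 12(3). As in Claim I, Lemma 13(2) applies at $\xi_n-U_\alpha a$. By the minimality of $\xi_{n+1/2}$ and convexity,
$$\Phi(\xi_n)-\Phi(\xi_{n+1/2})\ge\langle U_\alpha a,\nabla\Phi(\xi_n-U_\alpha a)\rangle\ge\frac1m\left(\frac{e^{k/5}}{T_k}-\epsilon_k\right)\ge\frac{e^{k/6}}{T_k}.$$
There are at least $T_k/2$ integers in $(\tau_k,T_k]$, whereas the total decrease of $\Phi$ is at most $\phi_0+1$. So, at some $n$ in this interval, $|\gamma_{\alpha,n}|<e^{-k/8}$ for all gates of order $k$.

By the Auerbach property, $\|x_n|_{W_k}\|\le k^2me^{-k/8}\le e^{-m}$. The Hahn–Banach theorem gives $\lambda_k$ with
$$\|(x_n-\lambda_kq_k)|_{V_m}\|\le e^{-m}.$$
By Lemma 13(1), $|\lambda_k|\le3(K+1)$. Now (21) follows from the gradient inequality at $\xi_n$, from (20), and from $\Phi(\xi_n)\ge\Phi(\hat\xi_k)$.

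**Claim IV.** *We have $\Phi(\hat\xi_k)\ge\phi_0-\varepsilon$ for all $k\ge k_1$.*

The functional $q_{k_1}$ is a positive multiple of $\nabla\Phi(\bar\xi)$ and vanishes on $\xi_0-\bar\xi$. By (20) and convexity,
$$\Phi(\hat\xi_{k_1})\ge\phi_0-Ke^{-m_1},\qquad\langle\hat\xi_{k_1},q_{k_1}\rangle>0.$$

Assume the claim for $k\le\bar k$, and put $\chi_k=\langle\hat\xi_k,q_k\rangle$. Taking $\xi=\beta$ in (21) gives
$$\lambda_k\chi_k\ge\phi_0/2-K\delta-Ce^{-m}\ge\phi_0/4\qquad(k\le\bar k).$$
Hence $|\lambda_k|,|\chi_k|\ge1/C$. By (20), $|\chi_{k+1}-\chi_k|\le Cm^{-2}$, so $\chi_k$ cannot change sign when $m_1$ is large. Therefore $1/C\le\lambda_k\le C$ for $k\le\bar k$.

For these $k$, put $\Delta_k=\Phi(\hat\xi_k)-\Phi(\hat\xi_{k+1})\ge0$. First suppose that $k$ and $k+1$ have the same level $m$. Take $\xi=\hat\xi_{k+1}$ in (21), and use $|\langle\hat\xi_{k+1}-\hat\xi_k,q_{k+1}\rangle|\le e^{-m}$. This gives
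$$\frac{\Delta_k}{C}\le\frac{\Delta_k}{\lambda_k}\le\frac{\langle\hat\xi_{k+1}-\hat\xi_k,\ p_{m+1}-p_m\rangle}{N_m}+Ce^{-m}.$$
The first term on the right telescopes. The sum of these $\Delta_k$ within level $m$ is therefore at most
$$C(4\rho/N_m+N_me^{-m})\le Cm^{-2}.$$

Next suppose that $k+1=(m+1)^3$, so that $q_{k+1}=p_{m+1}$. Choose $\eta\in V_{m+1}$ within $e^{-m}$ of $\hat\xi_{k+1}-\beta$, and take $\eta'$ from Lemma 13(3). By (20) and $\|q_{k+1}-q_k\|\le2/N_m$,
$$|\langle\beta+\eta'-\hat\xi_k,q_k\rangle|\le Cm^{-2}.$$
Taking $\xi=\beta+\eta'$ in (21) yields $\Delta_k\le\delta_m+Cm^{-2}$.

Summing over the levels, we obtain
$$\Phi(\hat\xi_{\bar k+1})\ge\phi_0-Ke^{-m_1}-C/m_1-3K\delta\ge\phi_0-\varepsilon.$$
This completes the induction. Since $\Phi(\xi_n)$ is nonincreasing, the same bound holds for every $n$.

**Claim V.** *The Cesàro means of $(x_n)$ do not tend to $0$ in norm.*

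Let $k-1$ and $k$ have the same level $m$, and put $N=\tau_{k+1}$. For $\tau_k<n\le N$, apply (21), with index $k-1$, to $\xi=\frac12(\xi_n+\xi_N)$. By (20),
$$\Phi(\xi)\ge\Phi(\xi_{\tau_k})-Cm^{-2}\ge\tfrac12\Phi(\xi_n)+\tfrac12\Phi(\xi_N)-Cm^{-2}.$$
Assumption 6 shows that $\|\xi_n-\xi_N\|\to0$ as $k\to\infty$, uniformly in these $n$. Hence
$$\langle\xi_N,x_n\rangle\ge\langle\xi_n,x_n\rangle-o(1)\ge\Phi(\xi_n)-o(1)\ge\phi_0/2-o(1).$$
Since $\tau_k/N\to0$, the $N$th mean has norm at least $\phi_0/(2\rho)-o(1)$. □

**Proof of Theorem 10:** The failure of a type or cotype inequality is witnessed by countably many vectors. Restricting $f$ to a closed subspace containing these vectors and $\bar x$, we may assume that $E$ is separable. Subtracting an affine function, which does not change $D_f$, we may assume $f(0)=0$ and $\nabla f(0)=0$.

By Lemmas 4 and 7, Theorem 11 applies to $X=E^*$, $\Phi=f^*$ and $\bar\xi=\nabla f(\bar x)$. Apply it with a tolerance $\varepsilon'<\min(\varepsilon,D_f(0,\bar x))$, and put
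$$L_1=\mathcal A^\perp,\qquad L_2=\mathcal B^\perp,\qquad x_0=\nabla f^*(\xi_0).$$
Then $L_1\cap L_2=\{0\}$, and Algorithm 9 corresponds to (5). Since $D_f(x_0,\bar x)\le\langle\xi_0-\bar\xi,x_0-\bar x\rangle\le C\varepsilon'$, we have $\|x_0-\bar x\|<\varepsilon$ for small $\varepsilon'$.

The iterates are bounded, and (4) with $u=0$ gives $\|x_n-x_{n-1/2}\|\to0$. Every weak cluster point therefore lies in $L_1\cap L_2$, which proves (1). Parts (2) and (3) follow from Theorem 11, since $0$ is the only possible strong limit and $D_f(0,x)\to0$ as $x\to0$. □

**Remark 14** In [4, Algorithm 23], take $C=E$, $\alpha_n=0$, zero equilibrium data, and the normal cone operators of $L_1$ and $L_2$. Replacing the hybrid update by $x_{n+1}=u_n$ gives Algorithm 9. Thus, outside near-Hilbert spaces, no function allowed in [4, Theorem 24] makes that update dispensable, even for operators with linear graphs.

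## 4 Applications

In several classical families, the necessary condition of Theorem 10 becomes a characterization.

**Theorem 15** *Let $E$ be one of the real spaces $L^p(\mu)$, $W^{k,p}(\Omega)$ with $\Omega\subset\mathbb R^n$ open, or the Schatten class of exponent $p$, where $1<p<\infty$. Alternatively, let $E$ be a closed subspace of $L^p[0,1]$, where $2<p<\infty$. Then some $f$ satisfying Assumption 1 has the von Neumann property if and only if $E$ is isomorphic to a Hilbert space.*

**Proof:** If $E$ has an equivalent Hilbert norm, take half its square and apply [16]. Otherwise $E$ contains an isomorphic copy of $\ell_p$ with $p\ne2$. In the first three cases, use disjointly supported functions or diagonal operators. In the last case, this is the Kadec–Pełczyński theorem [12]. Hence $E$ is not near-Hilbert, and Theorem 10 applies. □

We next return to Hirschfeld's problem.

**Theorem 16** *Let $X$ be a real uniformly convex Banach space. If (3) holds for all closed subspaces $A,B$ and all $\xi\in X$, then $X$ is near-Hilbert.*

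**Proof:** First, $X$ is smooth. Otherwise, in some two-dimensional subspace, the unit ball has two distinct supporting lines at a unit vector $\xi$. Let $A,B$ be the parallel lines through $0$. Then $\xi\in A+B$ and $P_A\xi=P_B\xi=0$, contrary to (3).

Thus $\Phi=\frac12\|\cdot\|^2$ satisfies Assumption 6, and (5) is the iteration in (3). If $X$ were not near-Hilbert, Theorem 11, applied in a suitable separable subspace, would give $\xi_0\in\overline{\mathcal A+\mathcal B}$ with $\inf_n\|\xi_n\|>0$. This contradicts (3). □

In particular, Stiles' conjecture fails under every equivalent uniformly convex and uniformly smooth norm on a space that is not near-Hilbert.

The next example shows that Theorem 10 cannot be extended to all non-Hilbertian spaces. Its convergence proof adapts a summation argument of Jones [11].

**Example 17** Let $\phi$ be even, with $\phi(0)=\phi'(0)=0$ and $\phi''(t)=\log(e+1/|t|)$ for $t\ne0$. On the Orlicz sequence space $E=\ell_\phi$, with the Luxemburg norm, put $f(x)=\sum_i\phi(x_i)$. Then $E$ is not isomorphic to a Hilbert space, but $f$ satisfies Assumption 1 and has the von Neumann property.

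Indeed, $\phi(t)\asymp t^2\phi''(t)$ and $\phi(st)\le2s^2\phi''(s)\phi(t)$. Hence $\phi$ and its conjugate satisfy the $\Delta_2$ condition, $E$ is reflexive, and
$$\frac{\|x\|^2}{2\log(e+\|x\|)}\le f(x)\le2\|x\|^2\log(e+1/\|x\|).$$
Since $\|\sum_{i\le n}\pm e_i\|\asymp\sqrt{n\log n}$, the space does not have type $2$.

For $x,h$ in a bounded set, we claim that
$$C^{-1}\|h\|^2\le D_f(x+h,x)\le4\|h\|^2\log(e+1/\|h\|).\tag{22}$$
The upper bound follows from $|\phi'(a+t)-\phi'(a)|\le2\phi'(|t|)$. For the lower bound, put $\mu_i=|x_i|+|h_i|$. Then
$$D_f(x+h,x)\ge\tfrac12\sum_ih_i^2\phi''(\mu_i),\qquad\phi(\lambda h_i)\le\phi(\mu_i)+C\lambda^2h_i^2\phi''(\mu_i).$$
Taking $\lambda=D_f(x+h,x)^{-1/2}$ gives $f(\lambda h)\le C$. This proves (22), and Assumption 1 follows.

Let $z_0,z_1,\dots$ list all the iterates of Algorithm 9, including the half-steps. Put
$$\Delta_n=D_f(z_{n+1},z_n),\qquad g_n=\nabla f(z_{n+1})-\nabla f(z_n).$$
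By (4) and Lemma 7, the iterates are bounded, $\sum\Delta_n<\infty$, and all weak cluster points lie in $L_1\cap L_2$. Expanding $D_f(z_{i+1}-te,z_i)\ge0$ for unit vectors $e$ gives
$$\|g_i\|\le\Delta_i/t+4t\log(e+1/t).$$
With $t=(n\log n)^{-1/2}$, we get $\sum_{i<n}\|g_i\|\le C\sqrt{n\log n}$.

Let $z=\mathrm{proj}^f_{L_1\cap L_2}z_0$. Each $g_i$ vanishes on $L_1$ or on $L_2$. For $n\ge2$, the point $z_n$ is within $C\sqrt{\Delta_n}$ of both subspaces. Therefore
$$\begin{aligned}D_f(z,z_n)&\le\langle\nabla f(z_n)-\nabla f(z),z_n-z\rangle\\&=\langle\nabla f(z_0)-\nabla f(z),z_n\rangle+\sum_{i<n}\langle g_i,z_n\rangle\le o(1)+C\sqrt{\Delta_n\,n\log n}.\end{aligned}$$
Since $\sum1/(n\log n)=\infty$, the right side has lower limit $0$. The left side is nonincreasing by (4). Hence $z_n\to z$.

**Remark 18** (1) We do not claim that every near-Hilbert space admits a function with the von Neumann property. An exact description of the spaces that do is not obtained here.

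(2) Let $X$ be separable, uniformly convex, smooth and not near-Hilbert, and apply Theorem 11 to $\frac12\|\cdot\|^2$ with small $\varepsilon$. The unit spheres of $\mathcal A$ and $\mathcal B$ together form a dictionary. The $X$-greedy algorithm [23] for this dictionary, started at $\xi_{1/2}$, has the residuals (5). It therefore diverges, although the dictionary lies in just two subspaces.
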